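# When Are Noisy Stable Instances Easy? A Sharp Threshold for Exact MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A *noisy stable* instance of MAP inference is a perturbation stable Potts model whose costs have been corrupted at random. The local linear programming (LP) relaxation is known to label most vertices of such an instance correctly. We determine when the remaining errors can be removed efficiently. Let $\psi$ be the additive stability margin, $\sigma$ the noise level on the node costs, and $\Delta$ the maximum degree. For any fixed number of labels $k\ge3$, there is a sharp computational threshold at $\psi^2=(4+o_\Delta(1))\,\sigma^2\ln\Delta$. Above it, a polynomial-size LP finds and certifies the exact MAP solution of the corrupted instance, for every graph and all edge weights. Below it, exact inference is NP-hard however large the multiplicative stability factors are. Moreover, in this regime no efficient algorithm improves on the Hamming error of the local LP by more than a constant factor, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

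## 1 Introduction

An instance of the *ferromagnetic Potts model* consists of a graph $G=(V,E)$ on $n$ vertices, node costs $c:V\times[k]\to\mathbb R$, and positive edge weights $w$. MAP inference asks for a labeling $y:V\to[k]$ that minimizes
$$\theta(y)=\sum_{u\in V}c(u,y_u)+\sum_{uv\in E}w(u,v)\,\mathbb 1[y_u\ne y_v].$$
The problem is NP-hard for $k\ge3$. On instances from computer vision, however, the local LP relaxation typically agrees with the MAP solution on all but a small fraction of the vertices.

Lang, Reddy, Sontag and Vijayaraghavan (2021a) proposed the noisy stable model to explain this *near persistence*. The observed instance is a random corruption of a latent instance whose solution $\bar x$ survives multiplicative changes to the weights and additive changes of size $\psi$ to the costs. For node noise of level $\sigma$, they proved that the LP solution differs from $\bar x$ on an $O(k\sigma/\psi)$ fraction of the vertices.

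Stability was introduced to explain why hard problems can be solved *exactly* (Bilu and Linial, 2012), and many vision instances are in fact solved exactly by a little combinatorial work on top of the LP (Haller et al., 2018). The guarantee above does not account for this. Noise can move the MAP solution at a constant fraction of the vertices, and the guarantee says nothing about how to label them.

*Can noisy stable instances be solved exactly? When they cannot, does any efficient algorithm get closer to the MAP solution than the local LP?*

Both answers are governed by the signal-to-noise ratio
$$s=\frac{\psi^2}{4\sigma^2}.$$

**Main theorem (informal).** *Fix $k\ge3$ and $\varepsilon>0$, and let $\Delta$ be large. Consider stable instances of maximum degree $\Delta$ with independent Gaussian noise on the node costs.*

1. *If $s\ge(1+\varepsilon)\ln\Delta$, then with high probability the exact MAP solution of the observed instance can be found and certified in polynomial time.*
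2. *If $1\le s\le(1-\varepsilon)\ln\Delta$ and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, then the smallest Hamming distance to that solution that a polynomial-time algorithm can guarantee is $\Theta(ne^{-s}/\sqrt s)$. The local LP attains it.*

Outside a narrow window, then, either all the errors of the local LP can be removed, or its error guarantee is already optimal up to a constant.

**Technical contributions.**

- Section 4 writes the gap between any labeling and the optimum as a sum of nonnegative terms. The terms come from a process that spends the gains offered by the noise on the margins of nearby vertices.
- Section 5 shows that each term can be evaluated by adaptively reading a small connected set of labels, which makes a cluster LP tight. The main difficulty is the sharp constant. A noisy vertex is only rare enough to offset *one* factor of $\Delta$ in a union bound, yet its influence can travel far and be used by many labelings. We show that this influence can be described at a cost independent of $\Delta$.
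- Section 6 proves the matching hardness result. We build instances in which the noise cancels the costs that make them stable and exposes an independent set problem.

## 2 Related work

**Perturbation stability.** Convex relaxations are exact on sufficiently stable instances of cut problems (Makarychev et al., 2014) and of Potts models (Lang et al., 2018). Lang et al. (2019) prove persistence on stable blocks, and Lang et al. (2021b) show that graph cuts exactly solve a perturbation of their input. The closest work is Lang et al. (2021a), from which we take the model and the dual margin (Lemma 3.3). To our knowledge, the complexity of exact inference in their model was open.

**Worst-case instances with noise.** Gamarnik et al. (2014) give approximation schemes for bounded-degree models with random potentials and weak interactions. They and Bennett et al. (2016) also use inapproximability results to show that hardness survives noise, an idea we borrow. Our reduction must in addition start from an instance that is *easy* before the noise is added. Sharp degree-dependent thresholds are known for approximate counting (Weitz, 2006; Sly, 2010), by different methods.

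**Tighter relaxations and decoding.** Our algorithm is a standard cluster relaxation (Sherali and Adams, 1990; Sontag et al., 2008), and proving such a relaxation tight by a sum of nonnegative local functions is also standard (e.g., Chan et al., 2016). Our contribution is the construction of these functions. It is reminiscent of flow witnesses in LP decoding (Feldman et al., 2007) and of moat growing (Goemans and Williamson, 1995). Counting connected noisy sets is familiar from thresholds for sparse codes (Kovalev and Pryadko, 2013). The short upper bound in Proposition 6.1 follows the approach of Fei and Chen (2019) to exponential error rates.

## 3 Preliminaries

Throughout, $k\ge2$ and $G$ has maximum degree at most $\Delta$, where $2\le\Delta\le n$. We write $\partial R$ for the set of vertices outside $R$ with a neighbor in $R$. A function applied to a set of vertices is summed over that set.

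A *cluster* is a connected set of at most $M$ vertices. The relaxation $\mathrm{LP}_M$ has a distribution $\mu_S$ over the labelings of each cluster $S$, and requires any two of these to have the same marginal on their intersection. It minimizes the sum of the expected node and edge costs. Thus $\mathrm{LP}_2$ is the local LP. A relaxation is *tight* if its value is $\min_y\theta(y)$.

**Definition 3.1 (Recovery error).** The distance from node marginals $x$ to a labeling $y$ is $\sum_u(1-x_u(y_u))=\frac12\|x-y\|_1$. The *recovery error* of $x$ is its distance to the nearest MAP solution of the observed instance.

**Definition 3.2 (Stability).** Consider all objectives $\theta'=(c',w')$ with $c\le c'\le c+\psi$ and $w/\beta\le w'\le\gamma w$. The instance $(G,c,w)$ is *$(\beta,\gamma,\psi)$-stable* with solution $\bar x$ if $\theta'(y)>\theta'(\bar x)$ for all such $\theta'$ and all $y\ne\bar x$. It is *$(\beta,\gamma,\psi)$-expansion stable* if $\bar x$ is the unique MAP solution of every $(G,c',w)$, and the inequality holds whenever $y$ is obtained from $\bar x$ by moving some vertices to one common label.

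Expansion stability is the weaker condition. Our upper bounds assume it, while our hard instances satisfy the stronger one.

**Generative model.** Start from any $(2,1,\psi)$-expansion stable instance $\bar\theta=(\bar c,w)$ with solution $\bar x$. The observed instance $\hat\theta$ has the same weights and has costs $\bar c(u,i)+\xi(u,i)$. The variables $\xi(u,i)$ are independent, centered and sub-Gaussian with parameter $\sigma$. This is the model of Lang et al. (2021a) with the noise placed on the node costs. *Gaussian noise* means $\xi(u,i)\sim N(0,\sigma^2)$. Algorithms receive rational inputs, so Gaussian values are understood to be rounded toward zero at inverse-polynomial precision. We suppress this rounding.

From now on we **rescale so that $\psi=1$**, and hence $\sigma^2=1/(4s)$. Define
$$Z_v=\max_{i\in[k]}\big(\xi(v,\bar x_v)-\xi(v,i)\big)\ge0,\qquad \Phi(y)=\hat\theta(y)-\hat\theta(\bar x).$$
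For a fixed nonempty set $W$, the sum $Z(W)$ is a maximum of $k^{|W|}$ sub-Gaussian variables, each with variance proxy at most $|W|/(2s)$. Hence, for $t\ge0$,
$$\mathbb P[Z(W)\ge t]\le k^{|W|}\exp(-st^2/|W|).\tag{1}$$

**Lemma 3.3 (Dual margin; Lang et al., 2021a).** *There are functions $a_u$ and $b_{uv}$ such that*
$$\Phi(y)=\sum_u a_u(y_u)+\sum_{uv\in E}b_{uv}(y_u,y_v),$$
*with the following properties:*

- *$a_u(\bar x_u)=0$, and $a_u(i)\ge1-Z_u$ for $i\ne\bar x_u$;*
- *$b_{uv}\ge0$, $b_{uv}(\bar x_u,\bar x_v)=0$, and $b$ does not depend on the noise.*

*The identity extends linearly to all feasible points of the local LP.*

Appendix A recalls the proof. Our upper bounds use stability only through this lemma. They therefore hold for every pairwise graphical model with dual margin $\psi$, whether or not it is a Potts model.

We write $y|S$ for the labeling that equals $y$ on $S$ and $\bar x$ elsewhere. Note that $\Phi(y|S)$ is additive over disjoint sets $S$ with no edges between them.

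## 4 A certificate of optimality

The objects in this section and the next are used only in the analysis. The algorithm does not know $\bar x$, $b$ or the noise.

Fix $\eta\in(0,1/30]$, and call $m_v=1-\eta-Z_v$ the *margin* of $v$. The only lower bound on $a$ that we use is
$$a_v(i)\ge m_v\quad\text{for } i\ne\bar x_v.\tag{2}$$
The spare $\eta$ will let us break ties. For a labeling $y$ and an arc $(u,v)$, meaning an oriented edge, define the *pull*
$$\pi(u,v)=b_{uv}(y_u,\bar x_v).$$
If $v$ keeps its latent label, then $y$ pays this pull. Otherwise $y$ pays the margin of $v$. The following process collects payments that are due in either case.

**The run of $y$.** Fix an order on the arcs, once and for all. The state consists of a set $P$ of *active* vertices and amounts $f(u,v)\ge0$. Initially $P=\{v:m_v\le0\}$ and $f=0$. The *excess* of a connected component $K$ of $P$ is
$$\operatorname{ex}(K)=-m(K)-f(K,V\setminus P).$$
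An arc $(u,v)$ is *eligible* if $u\in P$, $v\notin P$, $f(u,v)<\pi(u,v)$, and the component of $u$ has positive excess. While some arc is eligible:

1. Take the first eligible arc $(u,v)$. Increase $f(u,v)$ continuously until it equals $\pi(u,v)$, or the excess of the component is zero, or $f(V,v)=m_v$.
2. If now $f(V,v)=m_v$, add $v$ to $P$.

When $v$ becomes active it merges the components adjacent to it. Since it has received exactly $m_v$ from them, the new excess is the sum of the old ones. Thus **all excesses stay nonnegative, and their total falls by exactly the amount poured**.

Each step saturates an arc, activates a vertex, or reduces the number of components with positive excess. That number never increases, so the run terminates.

For the final state, define
$$\begin{aligned}\operatorname{cost}(K)&=\sum_{u\in K}a_u(y_u)+\sum_{uv\in E:\,u,v\in K}b_{uv}(y_u,y_v)+f(K,V\setminus P),\\ \operatorname{slack}(v)&=a_v(y_v)+\sum_{u\in P:\,uv\in E}\big(b_{uv}(y_u,y_v)-f(u,v)\big)\qquad(v\notin P).\end{aligned}$$
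Let $y^\circ$ equal $y$ on the components with positive excess, and $\bar x$ elsewhere.

**Lemma 4.1 (Pruning).** *We have $\operatorname{slack}(v)\ge0$ for every $v\notin P$, and $\operatorname{cost}(K)\ge\Phi(y^\circ|K)$ for every component $K$ of $P$. Moreover,*
$$\Phi(y)=\sum_K\operatorname{cost}(K)+\sum_{v\notin P}\operatorname{slack}(v)+\sum_{uv\in E:\,u,v\notin P}b_{uv}(y_u,y_v).\tag{3}$$
*In particular, $\Phi(y)\ge\Phi(y^\circ)$.*

*Proof.* Each node and edge term occurs once in (3), and the terms involving $f$ cancel.

Let $v\notin P$. If $y_v=\bar x_v$, then $b_{uv}(y_u,y_v)=\pi(u,v)\ge f(u,v)$ for each $u$. Otherwise $a_v(y_v)\ge m_v>f(V,v)$. In both cases the slack is nonnegative.

If $\operatorname{ex}(K)>0$, then all arcs leaving $K$ are saturated, so $\operatorname{cost}(K)=\Phi(y|K)$.

Suppose instead that $\operatorname{ex}(K)=0$. A vertex $v\in K$ with $y_v\ne\bar x_v$ or $m_v\le0$ has $a_v(y_v)\ge m_v$. Any other $v\in K$ has its latent label and received $m_v$ from neighbors in $K$. Those neighbors have positive pull, so they do not have their latent labels, and the edges from them to $v$ contribute at least $m_v$. No edge is counted for both of its ends. Hence
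$$\operatorname{cost}(K)\ge m(K)+f(K,V\setminus P)=0=\Phi(y^\circ|K).\qquad\square$$

Now fix a MAP solution $y^*$ that differs from $\bar x$ at as few vertices as possible, and let $P^*$ be the final active set of its run. Lemma 4.1 and minimality give $(y^*)^\circ=y^*$. So $y^*=\bar x$ outside $P^*$.

For a component $U$ of $P\cup P^*$, put
$$\operatorname{gap}(U)=\sum_{K\subseteq U}\operatorname{cost}(K)-\Phi(y^*|U),$$
where $K$ ranges over components of $P$.

**Lemma 4.2 (Certificate).** *For every labeling $y$,*
$$\hat\theta(y)-\hat\theta(y^*)=\sum_U\operatorname{gap}(U)+\sum_{v\notin P}\operatorname{slack}(v)+\sum_{uv\in E:\,u,v\notin P}b_{uv}(y_u,y_v),\tag{4}$$
*and every term on the right is nonnegative.*

*Proof.* The identity follows from (3) and $\Phi(y^*)=\sum_U\Phi(y^*|U)$. By Lemma 4.1, $\operatorname{gap}(U)\ge\Phi(y^\circ|U)-\Phi(y^*|U)$. Since $y^*=\bar x$ on $\partial U$, this difference is the change in objective when $y^*$ is replaced by $y^\circ$ on $U$. It is nonnegative because $y^*$ is optimal. $\square$

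## 5 Exact inference above the threshold

We now show that the terms of (4) can be evaluated by reading few labels of $y$.

Call a nonempty connected set $T$ *rich* if $m(T)\le\eta|T|$, or equivalently $Z(T)\ge(1-2\eta)|T|$. Call a set $R$ *shielded* if no rich set is both disjoint from $R$ and adjacent to it. Neither notion depends on $y$. A run *reaches* a vertex $v\notin R$ from $R$ at the moment when $f(R,v)$ becomes equal to $\eta$.

**Lemma 5.1 (Shielding).** *Let $R$ be shielded. The labels of $y$ on $R$ determine whether the run of $y$ reaches a vertex from $R$, and which vertex it reaches first. If it reaches none, then $P\cap\partial R=\emptyset$ throughout the run. In that case these labels also determine the final $P\cap R$ and all final amounts $f(u,v)$ with $u\in R$.*

*Proof.* We claim that no vertex of $\partial R$ is active before some vertex is reached. This holds initially, because a singleton with $m_v\le0$ is rich.

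Suppose that $v$ is the first vertex of $\partial R$ to become active, and that $f(R,v)<\eta$ at that time. Just before, each component of $P$ lies inside $R$ or outside $R$. Let $T$ consist of $v$ and the outside components adjacent to $v$. Each such component $K$ has nonnegative excess, so $m(K)\le-f(K,v)$. Therefore
$$m(T)\le m_v-f(V\setminus R,v)=f(R,v)<\eta.$$
So $T$ is rich, disjoint from $R$ and adjacent to $R$, a contradiction.

Until a vertex is reached, then, nothing is poured into $R$ from outside, and components meeting $R$ stay inside $R$. No step along an arc leaving $R$ is prevented or cut short by the activation of its head. The steps with tails in $R$ can therefore be simulated, in order, from the labels on $R$ alone. $\square$

**Exploration from a root $r$.** Start with $R=\{r\}$. Repeatedly apply the first of the following rules that is applicable, and stop when neither is.

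- **(A)** If some rich set is disjoint from $R$ and adjacent to $R$, add the first such set, in a fixed order of sets.
- **(B)** If the run of $y$ reaches a vertex from $R$, add the first vertex it reaches. Failing that, do the same for the run of $y^*$.

Rule (B) is applied only to shielded sets. So by Lemma 5.1, once the noise and $y^*$ are fixed, the exploration is a decision tree that reads $y$ only on the connected set $R$.

**Lemma 5.2 (Explorations are small).** *Let $0<\varepsilon\le1$ and $\eta=\varepsilon/30$, and suppose that*
$$s\ge(1+\varepsilon)\ln\Delta+\frac{2000}{\varepsilon}\ln k.\tag{5}$$
*Put $J=\lceil1/\eta\rceil+\lceil6\ln n/(\varepsilon\ln(\Delta k))\rceil$. With probability at least $1-n^{-2}$, every exploration ends with $|R|\le3J/\eta$, simultaneously for all roots and all pairs of labelings $y,y^*$.*

*Proof (sketch).* Specifying a vertex added by rule (A) costs a factor of $\Delta$. The rich sets added are disjoint, so each such vertex also contributes a probability factor of about $e^{-s}$. A vertex added by rule (B) contributes no such factor. However, it has absorbed $\eta$ units of excess, which limits the number of these vertices. We identify them by replaying the two runs with the amounts rounded to multiples of $\eta$, at a cost independent of $\Delta$. The full proof is in Appendix B. $\square$

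**Theorem 5.3 (Exact inference).** *Assume (5), and let*
$$M=\lfloor3J/\eta\rfloor+1=O\!\left(\frac1{\varepsilon^2}\Big(1+\frac{\ln n}{\ln(\Delta k)}\Big)\right).$$
*With probability at least $1-n^{-2}$, $\mathrm{LP}_M$ is tight on the observed instance. With the same probability, a MAP solution and a certificate of its optimality can be computed in time $(nk)^{O(1/\varepsilon^2)}$ times a polynomial in the input length.*

*Proof.* Assume the event of Lemma 5.2. Split each $\operatorname{gap}(U)$ equally among the vertices of $U$. Then (4) expresses $\hat\theta(y)-\hat\theta(y^*)$ as a sum of nonnegative functions of $y$, one for each vertex and one for each edge.

The function of a vertex $r$ is determined by the exploration from $r$. Indeed, the final $R$ is shielded and neither run reaches a vertex from it. By Lemma 5.1, $P\cup P^*$ avoids $\partial R$. So $R$ contains all active neighbors of $r$, as well as the component $U$ containing $r$ if there is one. The same lemma determines the amounts poured from $R$. The function of an edge $uv$ is determined by the exploration from $u$ together with the label $y_v$.

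Summing over the leaves of these decision trees gives an identity
$$\hat\theta(y)-\hat\theta(y^*)=\sum_{S}h_S(y),\tag{6}$$
where $S$ ranges over clusters, and $h_S\ge0$ depends only on the labels in $S$.

Let $\mu$ be feasible for $\mathrm{LP}_M$. The monomials $\prod_{u\in T}\mathbb 1[y_u=i_u]$ with all $i_u\ne k$ are linearly independent. When $T$ lies in a cluster $S$, assign to the monomial its expectation under $\mu_S$. By the consistency constraints this does not depend on $S$. Extending linearly gives a functional that agrees with $\mathbb E_{\mu_S}$ on every function of the labels in $S$. Applying it to (6) shows that the objective of $\mu$ is at least $\hat\theta(y^*)$. This proves tightness.

To recover a labeling, let $D$ be a common denominator of the input, and choose a rational $\tau>0$ with $\tau k^n<\min(\eta,1/D)$. Add $\tau k^{j-1}(i-1)$ to the cost of label $i$ at the $j$th vertex. Inequality (2) still holds with the same $m$ and $b$, so $\mathrm{LP}_M$ remains tight. The perturbed optimum is an original MAP solution. It can be read from the LP value modulo $1/D$, by dividing by $\tau$ and expanding in base $k$. Equality of its perturbed objective with the LP value certifies optimality.

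Finally, there are at most $n(4\Delta)^j$ connected sets of size $j$. So the LP has size $n^{O(1)}(\Delta k)^{O(M)}=(nk)^{O(1/\varepsilon^2)}$. $\square$

Condition (5) involves neither $n$ nor the edge weights. On bounded-degree graphs it allows a constant noise level, at which the MAP solution may differ from $\bar x$ at linearly many vertices.

## 6 Optimality of the local LP below the threshold

In this section the noise is Gaussian, $s\ge1$, and
$$p=e^{-s}/\sqrt s.$$
Up to a constant factor, $p$ is the probability that the noise overturns a margin of $\psi$ between two given labels.

**Proposition 6.1 (Error of the local LP).** *On every graph, the expected recovery error of the local LP is at most $7kpn$.*

*Proof.* Let $x$ be feasible for the local LP, with objective at most $\hat\theta(\bar x)$. Put $z_u=1-x_u(\bar x_u)$. Lemma 3.3 gives $\sum_uz_u(1-Z_u)\le0$. With $t_0=1-1/(2s)\ge1/2$, it follows that
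$$\sum_uz_u\le2s\sum_uz_u(Z_u-t_0)\le2s\sum_u(Z_u-t_0)^+.$$
The Gaussian tail bound $\mathbb P[Z_u>t]\le ke^{-st^2}/(2t\sqrt{\pi s})$ yields
$$\mathbb E(Z_u-t_0)^+\le\frac{ke^{-st_0^2}}{4st_0^2\sqrt{\pi s}}\le\frac{ekp}{s\sqrt\pi}.$$
Apply this to the LP solution and to a MAP solution. By the triangle inequality, their expected distance is at most $(4e/\sqrt\pi)kpn\le7kpn$. $\square$

**Theorem 6.2 (Hardness).** *Fix $k\ge3$ and $\gamma\ge1$. There are constants $c_0,C_0>0$ such that the following holds for every fixed $s\ge1$ and $\Delta\ge C_0s^{3/2}e^s$, and every $\beta\ge1$. Suppose that a randomized polynomial-time algorithm achieves recovery error at most $c_0pn$ with probability at least $1/2$, whenever the latent instance is $(\beta,\gamma,\psi)$-stable and has maximum degree at most $\Delta$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$. This remains true if the algorithm is also given the latent instance and its solution.*

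*Proof (sketch).* We encode independent set on a graph of degree three as a Potts model on vertices called *hubs*, and add large node costs that make it stable. We then attach about $s/p$ leaves to each hub. Under the noise, a $\Theta(p)$ fraction of the leaves gain from changing label together with their hub. Their total gain is concentrated, and it cancels the added cost. Because $\Theta(p)$ of the leaves copy their hub in the MAP solution, a recovery error much smaller than $pn$ reveals a nearly maximum independent set. Appendix C gives the details. $\square$

By Markov's inequality, the local LP has recovery error at most $14kpn$ with probability at least $1/2$. So Theorem 6.2 matches it up to a factor independent of $s$, $\Delta$ and $n$. Taking $\varepsilon=1/\sqrt{\ln\Delta}$ in Theorem 5.3 gives the threshold.

**Corollary 6.3 (Sharp threshold).** *For each $k\ge3$ there is a constant $C$ such that, for every fixed $\Delta\ge3$:*

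- *If $s\ge\ln\Delta+C\sqrt{\ln\Delta}$, exact MAP inference takes polynomial time with high probability.*
- *If $1\le s\le\ln\Delta-\frac32\ln\ln\Delta-C$, the best recovery error guarantee achievable in polynomial time is $\Theta(pn)$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

## 7 Conclusion

For stable Potts models with noisy node costs, exact inference passes from tractable to NP-hard at $\psi^2\approx4\sigma^2\ln\Delta$. On one side, small clusters repair every error of the local LP. On the other, near persistence is the most that an efficient algorithm can guarantee, and the local LP achieves the optimal rate.

The threshold is asymptotic in $\Delta$ and is a worst case over graphs. Our constants are too large to give useful numerical predictions on grids. We have also not located the threshold for general sub-Gaussian edge noise. Edge perturbations that are independent of the node noise, and have total size at most $\delta\psi$ at each vertex, are covered by replacing $\psi$ with $(1-\delta)\psi$ (Appendix A).

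---

# Supplementary Material

## A Preliminaries details

*Proof of Lemma 3.3.* Obtain $\theta'=(c',w)$ from the latent instance by adding $\psi=1$ to each cost $\bar c(u,\bar x_u)$. This instance is $(2,1)$-expansion stable, which is Definition 3.2 with no additive perturbation. Theorem 4.2 of Lang et al. (2021a) states that the MAP solution of such an instance, here $\bar x$, is optimal for its local LP.

By LP duality, there are multipliers $\delta_{uv}(i)$ such that $\bar x$ separately minimizes each of the terms
$$c'(u,i)+\sum_{v:\,uv\in E}\delta_{uv}(i),\qquad w(u,v)\mathbb 1[i\ne j]-\delta_{uv}(i)-\delta_{vu}(j).$$
Subtract from each term its value at $\bar x$, and call the results $a'_u\ge0$ and $b_{uv}\ge0$. They sum to $\theta'(\cdot)-\theta'(\bar x)$ on the local polytope. Now take
$$a_u(i)=a'_u(i)+\mathbb 1[i\ne\bar x_u]+\xi(u,i)-\xi(u,\bar x_u).\qquad\square$$

If a weight $w(u,v)$ changes by $\omega$, add to $b_{uv}(i,j)$ the nonnegative function
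$$\omega\big(\mathbb 1[i\ne j]-\mathbb 1[\bar x_u\ne\bar x_v]\big)+|\omega|\big(\mathbb 1[i\ne\bar x_u]+\mathbb 1[j\ne\bar x_v]\big),$$
and lower $a_u$ and $a_v$ by $|\omega|$ at all non-latent labels. This justifies the remark on edge perturbations in Section 7.

## B Exact inference: details

*Proof of Lemma 5.2.* Consider a completed exploration. Write $R=\{r\}\sqcup A\sqcup B$, where $A$ and $B$ are the vertices added by rules (A) and (B). Put
$$W=A\cup\{r\},\qquad j=\lfloor Z(W)\rfloor+1,\qquad L=3j/\eta.$$

**Step 1: bounding $|R|$ in terms of $j$.** The set $A$ is a disjoint union of rich sets, so
$$|A|\le j/(1-2\eta).\tag{7}$$
Each $v\in B$ was adjacent to a shielded set when it was added. So $\{v\}$ is not rich, and $m_v>\eta$.

In either run, Lemma 5.1 shows that the components meeting $R$ always lie inside $R$. The total amount poured from vertices of $R$ is therefore at most their initial excess:
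$$f(R,V)\le\sum_{u\in R}(-m_u)^+\le Z(W)<j.\tag{8}$$
Each vertex of $B$ receives at least $\eta$ from $R$ in one of the two runs. Thus $|B|\le2j/\eta$, and
$$|R|\le1+2j+2j/\eta\le L.$$

**Step 2: replaying a run without the noise.** Consider the run of $y$, with final amounts $f$. Give every vertex $v$ a counter $\lambda(v)$, initially zero and capped at $\eta$.

To *replay $u$ with quota $q$*, start with a budget of $q\eta$ and go through the arcs $(u,v)$ in order. At each arc, move the amount
$$\min\{\pi(u,v),\ \eta-\lambda(v),\ \text{remaining budget}\}$$
from the budget to $\lambda(v)$. This operation uses $y_u$, $q$ and $b$, but not the noise.

*Claim. Suppose that the vertices of $R$ are replayed once each, in any order. Nonnegative integer quotas $q_u$ can be chosen as the vertices arrive so that $\sum_uq_u\le2|R|+j/\eta$, and so that after a set $R'$ has been replayed,*
$$\lambda(v)\ge\min\{\eta,f(R',v)\}\quad\text{for all }v.\tag{9}$$

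To prove this, fix $u\in R$ and consider the last arc out of $u$ with $f>0$. Set $g=\pi$ on the earlier arcs out of $u$, and $g=f$ on this arc and the later ones. If there is no such arc, set $g(u,\cdot)=0$. Then $f\le g\le\pi$.

Moreover, $g(u,v)=f(u,v)$ whenever $v\notin R$. Such a vertex $v$ is never active, so the run must saturate $(u,v)$ before it uses any later arc out of $u$.

When $u$ arrives, use the current counters to define
$$\nu_u=\sum_v\min\{g(u,v),\eta-\lambda(v)\},\qquad q_u=\lceil\nu_u/\eta\rceil.$$
With this quota, each counter rises by at least $\min\{g(u,v),\eta-\lambda(v)\}$. This gives (9).

In $\sum_u\nu_u$, each head $v\in R$ contributes at most $\eta$, because its counter rises by at most $\eta$ in total. The heads outside $R$ together contribute at most $f(R,V)<j$, by (8). Hence $\sum_uq_u\le|R|+(\eta|R|+j)/\eta$, which proves the claim.

The same claim holds for $y^*$, with a second set of counters and quotas $q_u^*$. The sum of all quotas in both runs is at most $4L+2j/\eta\le5L$.

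**Step 3: describing $W$.** List $R$ in the order of the exploration. Order each rich set so that each of its vertices has an earlier neighbor in the list, and call one such neighbor its *parent*.

A decoder who knows $G$, $b$, $\bar x$ and $\eta$ starts with a queue containing $r$. On removing a vertex $u$ from the queue, it does the following.

1. It reads the number of children of $u$ and their positions among the neighbors of $u$, and queues them.
2. It reads $y_u,y_u^*,q_u,q_u^*$, and replays $u$ on both sets of counters.
3. For each counter that has just become equal to $\eta$, it reads one bit. The bit says whether that vertex belongs to $B$ and has not yet been queued. If so, it queues the vertex.

Only vertices of $R$ are queued, each at most once. In fact all of them are. Otherwise, take the first vertex in the list that is never queued. If it lies in $A$, it is queued when its parent is processed. If it lies in $B$, it receives at least $\eta$ from earlier vertices in one of the runs. By (9) one of its counters fills, so again it is queued. Thus the decoder recovers $W$ as the root together with all the children.

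We now bound the length of the description. Writing the quotas and the numbers of children in unary takes at most $5L+L+3L=9L$ bits. At most $5L$ counters ever fill, since the total budget is at most $5L\eta$. So the description consists of the root and three strings:

- at most $14L$ bits;
- at most $2L$ labels;
- at most $j/(1-2\eta)$ neighbor positions, by (7).

Pad each string to its maximum length. It follows that $W$ belongs to a family $\mathcal W_j$ that **does not depend on the noise**, whose members have size at most $1+j/(1-2\eta)$, and which satisfies
$$|\mathcal W_j|\le n\,\Delta^{j/(1-2\eta)}k^{2L}2^{14L}\le n\,\Delta^{(1+3\eta)j}k^{16L}.$$

**Step 4: the union bound.** Let $j>J$, so that $j\ge1/\eta$. Every $W\in\mathcal W_j$ has $|W|\le L$ and
$$\frac{(j-1)^2}{|W|}\ge\frac{(1-2\eta)^2}{1+\eta}\,j\ge(1-5\eta)j.$$
By (1), the probability that some $W\in\mathcal W_j$ has $Z(W)\ge j-1$ is at most
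$$n\exp\Big(j\Big[(1+3\eta)\ln\Delta+\frac{51}{\eta}\ln k-(1-5\eta)s\Big]\Big).$$
Since $\eta=\varepsilon/30$, we have
$$(1-5\eta)(1+\varepsilon)-(1+3\eta)\ge\varepsilon-13\eta\ge\frac\varepsilon2,\qquad(1-5\eta)\frac{2000}\varepsilon-\frac{51}\eta\ge1.$$
By (5), the probability is therefore at most $n(\Delta^{\varepsilon/2}k)^{-j}$. Summing over $j>J$ gives at most $n(\Delta k)^{-\varepsilon J/2}\le n^{-2}$.

Outside this event, every exploration has $j\le J$. Step 1 then gives $|R|\le3J/\eta$. $\square$

## C Hardness: details

We use the following result (Alimonti and Kann, 2000). There is $\varepsilon_0>0$ such that it is NP-hard to find an independent set of size at least $(1-\varepsilon_0)\alpha(H)$ in graphs $H$ of maximum degree three, where $\alpha(H)$ is the independence number.

Components isomorphic to $K_4$ can be solved separately. By the constructive form of Brooks' theorem (Lovász, 1975), we may therefore assume that $H$ comes with a proper coloring $\chi:V(H)\to\mathbb Z_3$. Let $N=|V(H)|$, which we may take to be large. Then $\alpha(H)\ge N/3$.

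*Proof of Theorem 6.2.* We identify three of the $k$ labels with $\mathbb Z_3$.

**Parameters.** Put
$$\delta=\varepsilon_0/15,\qquad\kappa=e^{-(\gamma+2)^2},\qquad\omega=1/s,\qquad d=\lceil C_1s/p\rceil,$$
where $C_1$ is a sufficiently large constant depending only on $\gamma$ and $\delta$.

A difference $Y$ of two independent noise variables has density $\sqrt{s/\pi}\,e^{-st^2}$. Since $s\ge1$, this density is at least $\kappa sp$ on the interval
$$I=\big(1+\gamma\omega,\ 1+(\gamma+1)\omega\big).$$
Let $X=\min\{(Y-1-\gamma\omega)^+,\omega\}$. Then
$$q:=\mathbb P[Y\in I]\ge\kappa p,\qquad\mathbb EX\ge\frac{\kappa p}{2s}.$$
Put $\Lambda=d\,\mathbb EX\ge\kappa C_1/2$ and $\rho=\Lambda/(6\gamma)$. For large $C_1$ we have $\rho\ge1$. These numbers do not depend on $H$, and sufficiently close rational approximations serve equally well below.

**The latent instance.** The vertices of $H$ are the *hubs*. Give each edge of $H$ weight $2\rho$, and orient it as $u\to v$ when $\chi(v)=\chi(u)+1$. Let $o(u)\le3$ be the out-degree of $u$. Attach $d$ new *leaves* to each hub by edges of weight $\omega$.

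The graph has $n=N(d+1)$ vertices. Its maximum degree is at most $d+3\le C_0s^{3/2}e^s$, where $C_0=C_1+4$. Each vertex has a latent label of cost zero and one alternative label:

| Vertex | Latent label | Alternative label | Cost of the alternative |
|---|---|---|---|
| hub $u$ | $\chi(u)$ | $\chi(u)+1$ | $\Lambda-\rho+2\rho\,o(u)$ |
| leaf of $u$ | $\chi(u)+2$ | $\chi(u)+1$ | $1+(\gamma+1)\omega$ |

All other labels are *forbidden*. They cost $\gamma w(E)+2n+2$, where $w(E)$ is the total edge weight.

**Stability.** The latent labeling $\bar x$ cuts every edge. In any allowed perturbation, a labeling $y$ therefore saves at most $\gamma$ times the weight of the edges it leaves uncut. Charge each such edge to one endpoint, as follows.

- If the common label is forbidden at an endpoint, charge that endpoint.
- Otherwise, for an edge $u\to v$ between hubs, the common label is the alternative of $u$. Charge $u$.
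- Otherwise the edge joins a hub to a leaf, and the common label is the alternative of the leaf. Charge the leaf.

Only vertices with $y_v\ne\bar x_v$ are charged. At every vertex with $y_v\ne\bar x_v$, the node cost exceeds $\gamma$ times the charged weight by more than $1$. This is immediate for forbidden labels and for leaves. For a hub with its alternative label, the difference is at least
$$\Lambda-\rho-2(\gamma-1)\rho\,o(u)\ge6\gamma\rho-\rho-6(\gamma-1)\rho=5\rho>1.$$
So the instance is $(\beta,\gamma,1)$-stable for every $\beta$.

**The observed instance.** The reduction samples the noise. With probability $1-o(1)$, all noise values have magnitude at most $n$. In that case no MAP solution uses a forbidden label, since returning that vertex to its latent label would lower the objective.

For each vertex $v$, let $Y_v$ be the noise on its latent label minus the noise on its alternative. For each leaf $\ell$, define $X_\ell$ from $Y_\ell$ as above.

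Moving $\ell$ to its alternative changes the objective by $1+(\gamma+1)\omega-Y_\ell$ if its hub has its latent label. The change is smaller by $\omega$ if the hub has its alternative. So, once $\ell$ is labeled optimally, it rewards the hub's alternative by exactly $X_\ell$.

Call $\ell$ *responsive* if $Y_\ell\in I$. In every MAP solution, a responsive leaf takes its alternative if and only if its hub does.

Let $T$ be the set of hubs that take their alternative, and let $e(T)$ be the number of edges of $H$ inside $T$. An edge $u\to v$ costs
$$2\rho\big(1-\mathbb 1[u\in T]+\mathbb 1[u,v\in T]\big).$$
After the leaves are optimized, the objective is therefore, up to an additive constant,
$$-\rho\big(|T|-2e(T)\big)-\sum_{u\in T}\zeta_u,\qquad\text{where }\ \zeta_u=Y_u+\sum_{\ell\text{ a leaf of }u}X_\ell-\Lambda.\tag{10}$$
Here $\mathbb E\zeta_u=0$ and $\mathbb E\zeta_u^2\le\frac12+d\omega\,\mathbb EX\le2\Lambda$. For large $C_1$, Markov's inequality shows that with probability at least $0.99$,
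$$\sum_u|\zeta_u|\le100N\sqrt{2\Lambda}\le\delta\rho N.$$
Let $T^*$ be the set $T$ of any MAP solution. Comparing it in (10) with a maximum independent set gives
$$|T^*|-e(T^*)\ge|T^*|-2e(T^*)\ge\alpha(H)-\delta N.\tag{11}$$

**Decoding.** By Chebyshev's inequality, a hub has fewer than $dq/2$ responsive leaves with probability at most $4/(dq)\le4/(\kappa C_1)$. For large $C_1$, with probability at least $0.99$ there are at most $\delta N$ such hubs.

Run the assumed algorithm, with $c_0=\delta\kappa/16$. If its output is fractional, give each vertex a label of largest mass. This at most doubles the distance to any labeling. With probability at least $1/2$, the result differs from some MAP solution at no more than $2c_0pn\le4c_0pNd$ vertices. Let $T^*$ belong to that solution.

The reduction knows which leaves are responsive. Let $T$ be the set of hubs for which more than half of the responsive leaves received their alternative. A hub in $T\triangle T^*$ with at least $dq/2$ responsive leaves accounts for at least $dq/4$ wrong labels. Hence
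$$|T\triangle T^*|\le\delta N+\frac{4c_0pNd}{dq/4}\le2\delta N.$$
Adding or removing one hub changes $|T|-e(T)$ by at most $2$. By (11),
$$|T|-e(T)\ge\alpha(H)-5\delta N\ge(1-\varepsilon_0)\alpha(H).$$
Deleting one endpoint of each edge inside $T$ leaves an independent set of at least this size.

The reduction runs in polynomial time and succeeds with probability at least $0.48-o(1)$. Repeating it and keeping the largest independent set found gives $\mathsf{NP}\subseteq\mathsf{BPP}$. The reduction constructs the latent instance and $\bar x$ itself, so it may also pass them to the algorithm. $\square$
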